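\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\bm{\theta}}

\begin{document}
\title{A Short Proof and a Correction of the Convergence Rate of Federated Learning with Feature Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning with feature anchors (FedFA), due to Zhou, Zhang and Tsang, counters data heterogeneity by pulling the features of each class toward a shared anchor.
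Its main theoretical guarantee is a non-convex convergence rate.
However, this guarantee is false as printed, as we show by a logistic-regression example with two clients.
We therefore prove a corrected bound for the iteration analyzed by those authors.
The proof uses one telescoping sum and two elementary inequalities in a single inner-product space.
It needs no virtual iterates, no independence across clients and no Lipschitz condition on the feature extractor.
The bound holds on the whole published range of learning rates, and its drift term has the optimal order in the number of local steps.
A convex combination then gives the published theorem, with every constant unchanged, whenever the learning rate times the number of local steps is at most $1/2$.
By the example, this extra condition cannot be dropped.
\end{abstract}

\section{Introduction}

In federated learning \cite{mcmahan}, clients take several gradient steps on private data and a server averages the resulting models.
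When the data are heterogeneous, the local models drift apart \cite{scaffold}, and so do the features they extract.
FedFA \cite{fedfa} addresses this by penalizing the distance between each feature and an anchor for its class.
The anchors are recomputed after every round.

A convergence proof must thus control two effects: the local models drift, and the objective moves with the anchors.
Theorem~3 of \cite{fedfa}, which we call the \textit{published guarantee}, states how many rounds suffice to bring the average squared gradient below $\epsilon$.
Its proof treats each effect by a long chain of inequalities.
The other theorems of \cite{fedfa} are direct calculations with softmax gradients and are not considered here.

\begin{table}[t]
\centering NOMENCLATURE LIST\\
\vspace{5pt}
\begin{tabular}{@{}ll|ll@{}}
\toprule
$\bw^t$ & Global model & $\bw_i^{t,k}$ & Local model\\
$\ba^t$ & Feature anchors & $\bg_i^{t,k}$ & Stochastic gradient\\
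$\cL$ & Global loss & $\cL_i$ & Local loss\\
$T$ & Number of rounds & $\tau$ & Local steps per round\\
$\eta$ & Learning rate & $\mu$ & Weight of anchor loss\\
$q_i$ & Client weight & $\Psi_T$ & Mean squared gradient\\
\bottomrule
\end{tabular}
\end{table}

Neither chain is needed.
The anchor update can only lower the loss, as Ye \textit{et al.} \cite{fedfm} observed for a related method.
The drift is bounded by the triangle inequality, once rounds and randomness are absorbed into one norm.
Nevertheless, no argument can prove the published guarantee exactly as printed, because it underestimates the drift by a factor of order $\tau$, the number of local steps.
This paper contributes the following.
\begin{itemize}
\item We give a short, self-contained proof of a corrected rate, for all learning rates allowed in \cite{fedfa} and all anchor weights $\mu\ge0$ (Theorem~\ref{thm:rate}).
\item We deduce the published guarantee, with its exact constants, under the additional condition $\tau\eta\le1/2$ (Theorem~\ref{thm:published}).
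\item We show that the guarantee fails without an additional condition, and that our drift term has the right order in $\tau$ (Proposition~\ref{prop:counter}).
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs, and Section~\ref{sec:problem} fixes the setting.
Section~\ref{sec:motivation} explains why a correction is needed, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes.
The entire convergence proof is in Appendices~\ref{app:rate} and~\ref{app:published}.

\section{Related Works}\label{sec:related}

\subsubsection{Handle a moving objective}
FedProto \cite{fedproto} bounds the effect of a prototype update through Lipschitz continuity of the feature extractor, and \cite{fedfa} follows this approach.
A recent analysis \cite{zhao} assumes a bound on the perturbation caused by the anchors.
In contrast, FedFM \cite{fedfm} uses the fact that class means minimize the squared anchor loss, so that updating the anchors never increases the objective.
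It is the closest earlier work, and we take this observation from it.

\subsubsection{Handle client drift}
The telescoping argument for non-convex stochastic gradient descent is classical \cite{ghadimi}.
FedNova \cite{fednova} applies it to the averaged direction of a whole round, and this is the template of the proof in \cite{fedfa}.
Yu, Yang and Zhu \cite{yu} give the shortest analysis of local steps that we know under bounded second moments.
They follow a virtual average of the local models and obtain the drift term $4\tau^2\eta^2L_1^2G^2$, in the notation below.
Thus the order $\tau^2$ is not new.
Splitting an update into gradient, bias and noise is also standard; see Ajalloeian and Stich \cite{ajalloeian}.
Their bias is a function of the current iterate, whereas ours is correlated with the noise.
For federated averaging under weaker variance conditions, see \cite{abc}.

\subsubsection{Show that drift is unavoidable}
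Clients with opposite gradients and different curvatures move the averaged model away from the global minimizer.
This mechanism underlies the lower bounds in \cite{scaffold,glasgow}, and the resulting bias on quadratics is studied in \cite{charles,mwang}.
Our counterexample realizes the same mechanism in a classification task.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Terminology}
Client $i\in\{1,\dots,N\}$ holds a dataset $\cD_i$ of $n_i$ labeled samples.
Let $n=\sum_in_i$ and $q_i=n_i/n$.
Let $\cD^c$ collect the inputs with label $c$ from all clients, with multiplicity.
A model $\bw=(\bth,\bm{\phi})$ consists of a feature extractor $f_{\bth}$ and a classifier $\bm{\phi}$.
For anchors $\ba=(\ba_c)_c$ and a weight $\mu\ge0$, the local loss is
\begin{equation*}
\cL_i(\bw;\ba)=\cL_{{\rm sup}_i}(\bw)+\frac{\mu}{n_i}\sum_{(\bx,c)\in\cD_i}\|f_{\bth}(\bx)-\ba_c\|^2,
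\end{equation*}
where $\cL_{{\rm sup}_i}$ is a supervised loss.
The global loss $\cL=\sum_iq_i\cL_i$ is therefore
\begin{equation}\label{eq:loss}
\sum_iq_i\cL_{{\rm sup}_i}(\bw)+\frac{\mu}{n}\sum_c\sum_{\bx\in\cD^c}\|f_{\bth}(\bx)-\ba_c\|^2.
\end{equation}
All gradients are taken with respect to $\bw$.

\subsection{Federated learning with feature anchors}
Fix any $\bw^0$ and $\ba^0$.
In round $t$, every client starts from $\bw_i^{t,0}=\bw^t$ and takes $\tau$ steps ($\tau_K$ in \cite{fedfa}):
\begin{align}
\bw_i^{t,k+1}&=\bw_i^{t,k}-\eta\,\bg_i^{t,k},\qquad 0\le k<\tau,\label{eq:local}\\
\bw^{t+1}&=\sum_iq_i\bw_i^{t,\tau},\label{eq:average}\\
\ba_c^{t+1}&=\frac1{|\cD^c|}\sum_{\bx\in\cD^c}f_{\bth^{t+1}}(\bx).\label{eq:anchor}
\end{align}
As in the convergence proof of \cite{fedfa}, all clients participate, the classifier calibration step is left out, and the anchors are evaluated at the global model.
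That proof writes an anchor as a mean over the pooled samples, with the class index suppressed in the sum.
Equation \eqref{eq:anchor} restores the index.
Sections~\ref{sec:weights} and~\ref{sec:stale} discuss other anchor rules.

\subsection{The published guarantee}
The assumptions are those of \cite{fedfa}, with the anchors and the conditioning made explicit.
They hold for all $i$, $t$ and $k$.

\begin{assumption}\label{as:smooth}
(Smoothness) The map $\nabla\cL_i(\cdot\,;\ba^t)$ is $L_1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:noise}
(Unbiasedness and variance) The error $\bg_i^{t,k}-\nabla\cL_i(\bw_i^{t,k};\ba^t)$ has mean zero given the history before step $k$ of round $t$. Its expected squared norm is at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:moment}
(Second moment) $\E\|\bg_i^{t,k}\|^2\le G^2$.
\end{assumption}
\begin{assumption}\label{as:feature}
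(Lipschitz features) For every sample $\bx$, the map $\bth\mapsto f_{\bth}(\bx)$ is $L_2$-Lipschitz.
\end{assumption}

The quantity to be bounded is
\begin{equation*}
\Psi_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla\cL(\bw^t;\ba^t)\|^2,
\end{equation*}
which is at most $G^2$ by Jensen's inequality.
Let $\Delta$ be any real number with
\begin{equation*}
\Delta\ge\cL(\bw^0;\ba^0)-\E\,\cL(\bw^T;\ba^T).
\end{equation*}
This covers the initial optimality gap, as well as the case of equality used in the appendix of \cite{fedfa}.
The published guarantee asserts that $\Psi_T<\epsilon$ whenever
\begin{align}
T&>\frac{8\Delta}{\tau\eta\,(4\epsilon-4\eta L_1\sigma^2-\tau\eta^2L_1^2G^2-4\mu\eta L_2^2G^2)},\label{eq:cT}\\
\eta&<\min\Big\{\frac{4\epsilon}{4L_1\sigma^2+\tau L_1^2G^2+4\mu L_2^2G^2},\frac1{2\tau L_1}\Big\},\label{eq:ceta}\\
\mu&<\frac{\epsilon-L_1(\sigma^2+L_1G^2)}{L_2^2G^2}.\label{eq:cmu}
\end{align}

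\section{Motivation: The Published Guarantee Needs a Correction}\label{sec:motivation}

\subsection{Dependence on the number of local steps}
The proof in \cite{fedfa} bounds $\|\sum_{s<k}\bg_s\|^2$ by $\sum_{s<k}\|\bg_s\|^2$, which omits a factor $k$.
The omission affects the statement itself.

\begin{proposition}\label{prop:counter}
(Failure for many local steps. See proof in Appendix~\ref{app:counter}.)
Fix $\eta>0$ and $\mu\ge0$.
For every sufficiently large $\tau$, there are an $\epsilon>0$ and a two-client task with cross-entropy loss such that, for all $T\ge2$:
\begin{itemize}
\item Assumptions~\ref{as:smooth}--\ref{as:feature} hold, and $\sigma=\Delta=0$;
\item conditions \eqref{eq:cT}--\eqref{eq:cmu} hold, with positive denominators;
\item $\Psi_T\ge c_0\tau^2\eta^2L_1^2G^2>\epsilon$, where $c_0>0$ is an absolute constant.
\end{itemize}
\end{proposition}

This failure does not depend on our modeling choices.
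The task is deterministic, all anchor rules discussed in this paper coincide on it, and the calibration step of \cite{fedfa} has zero gradient.

\subsection{Dependence on the anchor weights}\label{sec:weights}
The description of the algorithm in \cite{fedfa} averages the clients' class means with the weights $q_i$.
These agree with the weights in \eqref{eq:anchor} when all clients have the same label proportions.
In general, replacing \eqref{eq:anchor} by the $q_i$-weighted rule makes the guarantee fail even for arbitrarily small $\eta$.

To see this, take zero supervised loss and $f_\theta(x)=x+\theta$ on $\mathbb{R}$.
Give client~1 the samples $(x,c)=(1,1),(1,1),(0,2)$, and give client~2 the samples $(0,1),(1,2),(1,2)$.
Under the $q_i$-weighted rule, used also at $t=0$, both anchors equal $\theta^t+\frac12$.
Hence $\nabla\cL_i(\theta;\ba^t)=2\mu(\theta-\theta^t+\frac16)$.
This equals $\mu/3$ at the start of every round, and each local step multiplies it by $1-2\mu\eta$.
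For small $\eta$, the assumptions thus hold with $L_1=2\mu$, $L_2=1$, $\sigma=0$ and $G=\mu/3$, while $\Psi_T=G^2$ for all $T$.
Now take $\mu=1/10$, $\epsilon=G^2/2$ and $\Delta=\cL(\bw^0;\ba^0)$.
Conditions \eqref{eq:cT}--\eqref{eq:cmu} hold for all small $\eta$ and then all large $T$, but $\Psi_T>\epsilon$.
This is why we work with \eqref{eq:anchor}.

\section{Convergence of Federated Learning with Feature Anchors}\label{sec:main}

\subsection{Non-convex convergence analysis}

\begin{theorem}\label{thm:rate}
(Corrected convergence rate. See proof in Appendix~\ref{app:rate}.)
Let Assumptions~\ref{as:smooth}--\ref{as:moment} hold, and let $\eta\le1/(2\tau L_1)$.
For all $\mu\ge0$ and $T\ge1$, the iteration \eqref{eq:local}--\eqref{eq:anchor} satisfies
\begin{equation}\label{eq:rate}
\Psi_T\le\frac{8\Delta}{5\tau\eta T}+\eta L_1\sigma^2+\frac7{10}(\tau-1)^2\eta^2L_1^2G^2.
\end{equation}
\end{theorem}

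By Proposition~\ref{prop:counter}, the coefficient of $\eta^2L_1^2G^2$ cannot be replaced by any $o(\tau^2)$.
For $T\ge4\tau$ and $\eta=1/(L_1\sqrt{\tau T})$, the theorem gives
\begin{equation*}
\Psi_T\le\frac{\frac85L_1\Delta+\sigma^2}{\sqrt{\tau T}}+\frac{7\tau G^2}{10T}.
\end{equation*}
Thus every accuracy is attainable when the loss is bounded below.
In comparison, \eqref{eq:cmu} admits only $\epsilon>L_1\sigma^2+L_1^2G^2$.

\begin{theorem}\label{thm:published}
(The published guarantee. See proof in Appendix~\ref{app:published}.)
Let Assumptions~\ref{as:smooth}--\ref{as:moment} and conditions \eqref{eq:cT}--\eqref{eq:cmu} hold.
If $\tau\eta\le1/2$, then $\Psi_T<\epsilon$.
\end{theorem}

In particular, the published statement becomes true when $1/(2\tau L_1)$ in \eqref{eq:ceta} is replaced by $1/(2\tau\max\{1,L_1\})$.
The extra condition is met in the experiments of \cite{fedfa} that use 500 samples per client, batch size 64, five local epochs and $\eta=0.01$, since then $\tau\eta\le0.4$.

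\subsection{Anchors computed from local models}\label{sec:stale}
To save computation, an implementation may evaluate features at the local models instead of at $\bw^{t+1}$.
The same proof handles this case, which is the only place where we use Assumption~\ref{as:feature}.

\begin{proposition}\label{prop:stale}
(Local features. See proof in Appendix~\ref{app:stale}.)
Let Assumptions~\ref{as:smooth}--\ref{as:feature} hold.
In \eqref{eq:anchor}, replace the feature of each sample by any convex combination of its features under $\bw_i^{t,0},\dots,\bw_i^{t,\tau}$, where $i$ is the client holding it.
Then Theorem~\ref{thm:rate} holds with $\frac{32}5\mu\tau\eta L_2^2G^2$ added to the right side of \eqref{eq:rate}, and Theorem~\ref{thm:published} holds for $\tau\eta\le1/32$.
\end{proposition}

\subsection{Advantages of the proof}
Compared with \cite{fedfa}, the anchor estimate becomes one inequality, and the nested estimates of squared drift become the triangle inequality.

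The shortest earlier route that we know would combine the observation of \cite{fedfm} with the argument of \cite{yu}.
It needs a virtual sequence and a separate lemma on the distance of the local models from that sequence.
It bounds the gradient along the virtual sequence, so a further step is needed to reach the global models in $\Psi_T$.
Moreover, its leading term $2\Delta/(\tau\eta T)$ is already as large as \eqref{eq:cT} allows.

Our proof works directly with the global models and has no auxiliary lemma.
Its leading coefficient $8/5$ leaves one fifth of $\epsilon$ unused, and this absorbs the corrected drift in Theorem~\ref{thm:published}.

\section{Conclusion and Future Works}\label{sec:conclusion}
The convergence rate of FedFA follows from one descent inequality, read in a norm that averages over rounds and randomness.
The published guarantee is false in general, but it holds with its original constants when $\tau\eta\le1/2$.
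On the rest of the published range of learning rates, \eqref{eq:rate} takes its place.

Like the original analysis, ours does not cover classifier calibration or client sampling.
Calibration descends a different loss, so including it calls for a suitable joint objective.
We have also not determined the largest constant that can replace $1/2$ in Theorem~\ref{thm:published}.

\appendices

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
Put $\rho=\tau\eta L_1\le\frac12$.
By \eqref{eq:local} and \eqref{eq:average}, we have $\bw^{t+1}=\bw^t-\tau\eta\bv^t$ with $\bv^t=\bu^t+\bb^t+\bz^t$, where
\begin{align*}
\bu^t&=\nabla\cL(\bw^t;\ba^t),\\
\bb^t&=\frac1\tau\sum_{k=0}^{\tau-1}\sum_iq_i\big(\nabla\cL_i(\bw_i^{t,k};\ba^t)-\nabla\cL_i(\bw^t;\ba^t)\big),\\
\bz^t&=\frac1\tau\sum_{k=0}^{\tau-1}\sum_iq_i\big(\bg_i^{t,k}-\nabla\cL_i(\bw_i^{t,k};\ba^t)\big).
\end{align*}
On sequences of square-integrable random vectors, we use the inner product $\langle\bu,\bv\rangle_T=\frac1T\sum_{t=0}^{T-1}\E\langle\bu^t,\bv^t\rangle$ and its norm $\|\cdot\|_T$.
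Then $\Psi_T=\|\bu\|_T^2$.

The sequence $(\bw_i^{t,k}-\bw^t)_t$ is a sum of $k$ steps, each of norm at most $\eta G$.
Smoothness and the triangle inequality give
\begin{equation}\label{eq:bias}
\|\bb\|_T\le\frac1\tau\sum_{k=0}^{\tau-1}L_1k\eta G=\frac{\tau-1}2\,\eta L_1G.
\end{equation}
The $\tau$ inner sums in $\bz$ each have norm at most $\sigma$.
They are martingale differences, so they are orthogonal to $\bu$ and to one another.
Hence
\begin{equation}\label{eq:noise}
\langle\bu,\bz\rangle_T=0,\qquad\rho\|\bz\|_T^2\le\rho\sigma^2/\tau=\eta L_1\sigma^2.
\end{equation}

A mean minimizes the sum of squared distances, so $\ba^{t+1}$ minimizes $\cL(\bw^{t+1};\cdot)$ by \eqref{eq:loss}.
Together with smoothness, this yields
\begin{align}
&\cL(\bw^{t+1};\ba^{t+1})\le\cL(\bw^{t+1};\ba^t)\notag\\
&\qquad\le\cL(\bw^t;\ba^t)-\tau\eta\Big(\langle\bu^t,\bv^t\rangle-\frac\rho2\|\bv^t\|^2\Big).\label{eq:descent}
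\end{align}
Sum over $t$ and take expectations.
Using $\langle\bu,\bz\rangle_T=0$, and then the inequalities $\langle\bu,\bb\rangle_T\ge-\frac14\|\bu\|_T^2-\|\bb\|_T^2$ and $\|\bb+\bz\|_T^2\le5\|\bb\|_T^2+\frac54\|\bz\|_T^2$, we obtain
\begin{align}
\frac{\Delta}{\tau\eta T}&\ge\langle\bu,\bv\rangle_T-\tfrac\rho2\|\bv\|_T^2\label{eq:sum}\\
&=(1-\tfrac\rho2)\|\bu\|_T^2+(1-\rho)\langle\bu,\bb\rangle_T-\tfrac\rho2\|\bb+\bz\|_T^2\notag\\
&\ge\tfrac{3-\rho}4\|\bu\|_T^2-(1+\tfrac{3\rho}2)\|\bb\|_T^2-\tfrac58\rho\|\bz\|_T^2\notag\\
&\ge\tfrac58\Psi_T-\tfrac74\|\bb\|_T^2-\tfrac58\rho\|\bz\|_T^2.\notag
\end{align}
Multiplying by $\frac85$ and inserting \eqref{eq:bias} and \eqref{eq:noise} gives \eqref{eq:rate}.
\end{proof}

\begin{remark}
One may instead use $\frac\rho2\|\bv\|_T^2\le\frac12\|\bu+\bb\|_T^2+\rho\|\bz\|_T^2$ in \eqref{eq:sum}.
Its right side is then at least $\frac12\Psi_T-\frac12\|\bb\|_T^2-\rho\|\bz\|_T^2$, so
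\begin{equation*}
\Psi_T\le\frac{2\Delta}{\tau\eta T}+2\eta L_1\sigma^2+\frac{(\tau-1)^2}4\eta^2L_1^2G^2.
\end{equation*}
This is the bound that summing Lemma~3 of \cite{fedfa} would give, with the $\mu$-term removed and the drift coefficient $\tau/2$ corrected to $(\tau-1)^2/4$.
If the clients sample independently given the history, then $\sigma^2$ improves to $\sigma^2\sum_iq_i^2$ in \eqref{eq:noise}, and hence in both bounds.
\end{remark}

\section{Proof of Theorem~\ref{thm:published}}\label{app:published}
\begin{proof}
Condition \eqref{eq:cmu} says that
\begin{equation}\label{eq:floor}
L_1\sigma^2+L_1^2G^2+\mu L_2^2G^2<\epsilon.
\end{equation}
Since $\eta\le\tau\eta\le\frac12$, the denominator in \eqref{eq:cT} is therefore positive, and \eqref{eq:cT} implies $2\Delta/(\tau\eta T)+\eta L_1\sigma^2<\epsilon$.
By \eqref{eq:ceta}, Theorem~\ref{thm:rate} applies and gives
\begin{align}
\Psi_T\le{}&\frac45\Big[\frac{2\Delta}{\tau\eta T}+\eta L_1\sigma^2\Big]\notag\\
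&+\frac15\Big[\eta L_1\sigma^2+\frac72(\tau\eta)^2L_1^2G^2\Big].\label{eq:convex}
\end{align}
Both brackets are less than $\epsilon$, the second by \eqref{eq:floor}.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\begin{proof}
Let $r=(4\tau\eta)^{-1/2}$.
We use scalar inputs, the extractor $f_{\bth}(x)=x$, the logits $\phi_1x$ and $\phi_2x$, and full-batch gradients.
The inputs are as follows.
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
& Class 1 & Class 2\\
\midrule
Client 1 & $r,\ r$ & $-r,\ -r$\\
Client 2 & $-2r,\ 0$ & $2r,\ 0$\\
\bottomrule
\end{tabular}
\end{center}
Start from $\bm{\phi}=0$ and $\ba=0$.
Both class means are zero, so the anchors stay at zero and the anchor loss is constant.
The calibration loss of \cite{fedfa}, which is the cross-entropy of the classifier on the anchors, is constant as well.

Put $s=r(\phi_1-\phi_2)$.
Up to additive constants, the local losses are
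\begin{equation*}
\ell_1(s)=\log(1+e^{-s}),\qquad\ell_2(s)=\tfrac12\log(1+e^{2s}).
\end{equation*}
We have $\|\nabla s\|^2=2r^2$, $|\ell_i'|\le1$ and $0<\ell_i''\le\frac12$.
Hence Assumptions~\ref{as:smooth}--\ref{as:feature} hold with
\begin{equation*}
L_1=r^2,\qquad G^2=2r^2,\qquad\sigma=0,\qquad L_2=r,
\end{equation*}
and $\tau\eta L_1=\frac14$.
The function $\ell=(\ell_1+\ell_2)/2$ is strictly convex with $\ell'(0)=0$.
The initial model is thus a global minimizer, and we may take $\Delta=0$.

A local step is the increasing map $s\mapsto s-\ell_i'(s)/(2\tau)$.
The $\tau$ steps of the first round form Euler's scheme on $[0,\frac12]$ for $\dot s=-\ell_i'(s)$ with $s(0)=0$.
The right side is bounded and Lipschitz, so the scheme converges as $\tau\to\infty$.
By separation of variables, the two limiting endpoints are $p$ and $-m$, where $p,m>0$ satisfy
\begin{equation*}
p+e^p=\tfrac32=m+\tfrac12(1+e^{2m}).
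\end{equation*}
Since $\frac12(1+e^{2m})>e^m$, we have $m<p$.
Let $s^t$ be the value of $s$ at the global model $\bw^t$.
Then $s^1\to(p-m)/2$, so $s^1\ge s_*:=(p-m)/4>0$ for all large $\tau$.

The map $s^t\mapsto s^{t+1}$ is increasing and sends $0$ to $s^1$.
By induction, $s^t\ge s^1\ge s_*$ for all $t\ge1$.
For $T\ge2$, it follows that
\begin{equation*}
\Psi_T\ge\frac{T-1}T\,G^2\ell'(s_*)^2\ge8\ell'(s_*)^2\,\tau^2\eta^2L_1^2G^2.
\end{equation*}
We set $c_0=8\ell'(s_*)^2$.

Finally, let $\epsilon=\tau^{-3/2}$.
With $\eta$ and $\mu$ fixed, each of $L_1$, $L_2^2$ and $G^2$ is of order $1/\tau$.
Thus $\tau L_1^2G^2$ and $\mu L_2^2G^2$ are $O(\tau^{-2})=o(\epsilon)$, and \eqref{eq:cT}--\eqref{eq:cmu} hold with positive denominators for large $\tau$.
The lower bound on $\Psi_T$ equals $c_0G^2/16$, which is of order $1/\tau$ and so exceeds $\epsilon$ for large $\tau$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stale}}\label{app:stale}
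\begin{proof}
Fix $t$.
Let $R_i=\eta\sum_{k<\tau}\|\bg_i^{t,k}\|$ and $\bar R=\sum_iq_iR_i$, so that $\E R_i^2\le\tau^2\eta^2G^2$.
Every $\bw_i^{t,k}$ lies within $R_i+\bar R$ of $\bw^{t+1}$.
Hence the replacement changes the feature of a sample of client $i$ by at most $L_2(R_i+\bar R)$.

Let $\mathbf{m}_c$ be the exact class mean in \eqref{eq:anchor}.
By \eqref{eq:loss} and Jensen's inequality,
\begin{align*}
&\cL(\bw^{t+1};\ba^{t+1})-\min_{\ba}\cL(\bw^{t+1};\ba)\\
&\qquad=\frac\mu n\sum_c|\cD^c|\,\|\ba_c^{t+1}-\mathbf{m}_c\|^2\\
&\qquad\le\mu L_2^2\sum_iq_i(R_i+\bar R)^2\le4\mu L_2^2\sum_iq_iR_i^2.
\end{align*}
The first inequality in \eqref{eq:descent} therefore holds up to an error of expectation at most $4\mu L_2^2\tau^2\eta^2G^2$.
This adds $4\mu\tau\eta L_2^2G^2$ to the left side of \eqref{eq:sum}, which gives the first claim.
The second bracket in \eqref{eq:convex} then grows by $32\tau\eta\mu L_2^2G^2$.
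For $\tau\eta\le1/32$, it remains below $\epsilon$ by \eqref{eq:floor}.
\end{proof}

\end{document}
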